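# A Kissing Number Governs the Generalization of Triplet Learning to Many Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

In tasks such as face recognition, an embedding trained on $n$ matched pairs must find the right match among $K$ distractors, and $K$ may far exceed $n$. Standard bounds on this error are vacuous once $K\ge n/D$, where $D$ is the complexity of the model class. We show that the behavior beyond this point is decided by one geometric quantity, a kissing number $N$ of the embedding space at the training margin. For $K\ge n/D$, the worst-case error of a model that satisfies all training triplets has order
$$\min\Big\{1,\ \frac Dn\Big(1+\sqrt{\frac{NK}{n}}+\frac Kn\Big)\Big\}.$$
For noisy data and $K<n$, the minimax excess risk of algorithms that return a model from the class has order $\min\{1,\sqrt{\min\{K,N\}D/n}\}$. The upper bounds hold in every metric space and need no convexity. Matching lower bounds hold in every normed space. It follows that generalization has a phase transition in the margin, at distance ratio $\sqrt2$ for Euclidean embeddings and at additive margin $1/2$ for unit-norm embeddings. Finally, we show that stochastic gradient descent for triplet metric learning undergoes this transition.

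## Introduction

Triplet learning trains an embedding so that an anchor lies closer to a positive example than to a negative one, usually by a prescribed margin (Schroff et al. 2015). Its main use is in recognition problems that have too many categories for a classifier. Motivated by these problems, Chen et al. (2023) analyzed the stability of triplet learning and gave bounds of order $n^{-1/2}\log n$ for stochastic gradient descent (SGD) and regularized risk minimization. Their bounds concern a test triplet with one negative. A deployed system must beat all $K$ distractors in a gallery at once, and this is where the number of categories enters.

The usual ways of passing from one negative to $K$ are expensive. A union bound multiplies the error by $K$. Treating the gallery as one large tuple gives a deviation of order $\sqrt{KD/n}$ (Hieu and Ledent 2026). Neither says anything about a gallery as large as the training set. The obstacle is a *hub*, an input embedded close to many anchors. Hubs of total probability $1/n$ can be absent from the sample and present in most large galleries.

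Our starting point is that triplet constraints also limit hubs that have never been seen. Anchors near a common point are near each other, while training pushes anchors apart. The number of well-separated anchors that one point can disturb is therefore a kissing number $N$. We prove that $N$ determines the worst-case rates. The contributions are as follows.

- *Sharp rates for every gallery size.* We bound the identification error of every model in terms of its fraction of violated training triplets. At zero training error, the bound is optimal up to an absolute constant in all of $n$, $K$, $D$ and $N$.
- *Sharp rates for noisy data.* The tuple size $K$ in the usual bound can be replaced by $\min\{K,N\}$. Empirical risk minimization (ERM) attains the resulting rate, and no algorithm with output in the class does better.
- *Critical margins.* We locate the margin at which $N$ becomes finite in the common embedding spaces. We also show that the Euclidean threshold separates success from failure for SGD.

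## Related Work

**Triplet and contrastive learning.** Alon et al. (2024) and Arvanitakis et al. (2026) study the number of independent triplets needed to learn an embedding of a finite set, the latter with a ratio margin. Like Chen et al. (2023), they test against one negative. Arora et al. (2019) and Lei et al. (2023) allow $K$ negatives but use independent tuples, each consuming $K+2$ points. Hieu and Ledent (2025, 2026) form tuples from a common labeled pool, and their leading term is $\tilde O(\sqrt{KD/n})$. Li et al. (2026) and Whiteley (2026) analyze InfoNCE-type losses, which average over the negatives. We study the identification error itself, for which a single distractor can be decisive.

**Hubs and nearest neighbors.** Hubs are a familiar feature of high-dimensional data (Radovanović et al. 2010). Khazem (2026) uses rare hubs to limit what threshold calibration can guarantee for a fixed embedding, and our lower bounds use rare hubs too. The closest precedent for our upper bounds is the fact that a point of $\mathbb R^k$ is the nearest neighbor of boundedly many others. Stone (1977) used it to prove consistency, and Devroye and Wagner (1979) used it to analyze deleted estimates. Its metric form is the Nagata dimension (Collins et al. 2020). We add the margin, treat galleries larger than the sample, and find the exact dependence on the geometric constant.

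**Techniques.** Applying Turán's theorem to random vectors is an idea of Katona (1969). Limiting the influence of a vertex through a flow comes from private graph analysis (Kasiviswanathan et al. 2013). The packing constants of Hilbert and $\ell_p$ spaces are classical (Rankin 1955; Kottman 1970; Wells and Williams 1975).

## Preliminaries

This section defines the learning problem and the kissing number. Supplementary Material A collects the notation. All events that we consider are assumed measurable.

### Triplet learning with many categories

A *pair* $z=(x,x^+)\sim P$ is generated by drawing a category and then two independent inputs from it. The upper bounds hold for any law $P$ on pairs. The training set $S=(z_1,\dots,z_n)$ consists of $n\ge2$ independent pairs and provides the triplets $(x_i,x_i^+,x_j)$ for $i\ne j$.

A model $w\in\mathcal W$ is a map $f_w$ from inputs to a metric space $(\mathcal M,\rho)$. Write $\rho_w(x,x')=\rho(f_w(x),f_w(x'))$. A *margin* is a nondecreasing function $\psi$ with $\psi(r)\ge r$. The main examples are the *ratio margin* $\psi(r)=cr$ with $c\ge1$ and the *additive margin* $\psi(r)=\sqrt{r^2+\zeta}$ with $\zeta\ge0$.

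Let $z'$ be a pair with anchor $x'$. We say that
$$z'\text{ confuses }z\ \text{ if }\ \rho_w(x,x')\le\rho_w(x,x^+),\qquad z'\text{ violates }z\ \text{ if }\ \rho_w(x,x')\le\psi(\rho_w(x,x^+)).$$
Confusion implies violation. For independent pairs $z,z'_1,\dots,z'_K$, the *identification error* is
$$R_K(w)=\mathbb P\{\text{some }z'_k\text{ confuses }z\}.$$
It is the probability that nearest-neighbor search fails to single out $x^+$ among $K$ distractors. The *margin risk* $R_K^\psi(w)$ is defined in the same way with violation in place of confusion.

For $K<n$ and a batch $J\subseteq[n]$ of size $K+1$, let $F(J)$ count the members of $J$ violated by another member. The empirical risk is
$$R_{K,S}(w)=\binom n{K+1}^{-1}\sum_{|J|=K+1}\frac{F(J)}{K+1}.$$
This is the 0-1 form of the batch-hard triplet loss (Hermans et al. 2017), and its mean is $R_K^\psi(w)$. In particular, $R_{1,S}(w)$ is the fraction of violated training triplets. We say that $w$ *fits* $S$ if $R_{1,S}(w)=0$.

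**Definition 1** (Complexity). The *pattern* of $w$ on a list of pairs records which pairs confuse which, and which violate which. Let $D$ be an upper bound on the logarithm of the number of patterns of $\mathcal W$ on any list of $4n^5$ pairs.

For a finite class we may take $D=\log|\mathcal W|$. If the two triplet predicates have VC dimension at most $V\ge1$, Sauer's lemma gives $D=O(V\log n)$.

### The kissing number

**Definition 2** (Kissing number). The kissing number $N=N(\mathcal M,\psi)$ is the supremum of all $m$ for which there are points $o,a_1,\dots,a_m\in\mathcal M$ with
$$\rho(a_i,a_j)>\psi(\rho(a_i,o))\qquad\text{for all }i\ne j.\tag{1}$$

For $\mathbb R^k$ and $\psi(r)=r$, this is the largest number of disjoint closed unit balls touching a given unit ball. Since $\psi$ is nondecreasing, every model has the following property.

> **(H)** Among pairs none of which violates another, a single pair confuses at most $N$.

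This is the only geometric fact used in the upper bounds. The lower bounds need room for many copies of a configuration.

**Definition 3** (Replicability). The space $(\mathcal M,\psi)$ is *replicable* if, for every finite $m\le N$ and every $T$, there are *centers* $\{o_t\}$ and *slots* $\{a_{ti},b_{ti}\}$, for $t\in[T]$ and $i\in[m]$, such that:

1. $\rho(a_{ti},o_t)\le\rho(a_{ti},b_{ti})$;
2. any two of these sets, $\mathcal C$ and $\mathcal C'$, are at distance greater than $\psi(\operatorname{diam}\mathcal C)$, unless they are a center and a slot with the same $t$.

Every nonzero normed space is replicable at every ratio margin (Theorem 5).

## Main Results

We first bound the identification error through the training triplets and show that the bound is sharp. We then treat noisy data and compute $N$. Proofs are in Supplementary Material B. The symbols $C$ and $c_0$ denote positive absolute constants.

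### Generalization bounds for every gallery size

Fix a model, and suppose for now that $P$ is uniform on a finite list of pairs, called a *population*. Two members are *adjacent* if one violates the other. Every member is adjacent to itself. Define
$$\eta^*(\beta)=\min_{B:\,P(B)\le\beta}\ \mathbb P\{z\notin B,\ z'\notin B,\ z\text{ and }z'\text{ are adjacent}\},$$
where $z,z'$ are independent draws from $P$.

**Lemma 1.** *For every $\Lambda>0$, with probability at least $1-e^{-\Lambda}$,*
$$\eta^*(64\Lambda/n)\le\max\{4R_{1,S}(w),\ 128\Lambda/n^2\}.$$

Thus, for a model that fits the sample, violations have probability of order $n^{-2}$ outside an exceptional set of mass of order $n^{-1}$. The kissing number limits the damage that this set can do. When $N=\infty$, we read $\min\{1,\sqrt{N\eta}\}$ as $1$.

**Lemma 2.** *For all $\beta>0$ and $K\ge1$, with $\eta^*=\eta^*(\beta)$,*
$$R_K(w)\le\beta+K\eta^*+\min\{K\beta,\sqrt{K\beta}\}\,\min\{1,\sqrt{N\eta^*}\}.$$

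We now return to general distributions and classes.

**Theorem 1.** *Let $\delta\in(0,1)$, $\Lambda=D+\log(4/\delta)$, $\beta=\Lambda/n$ and $\eta_w=R_{1,S}(w)+\Lambda/n^2$. With probability at least $1-\delta$, for all $w\in\mathcal W$ and all $K\ge1$,*
$$R_K(w)\le C\Big(\beta+K\eta_w+\min\{K\beta,\sqrt{K\beta}\}\,\min\{1,\sqrt{N\eta_w}\}\Big).$$

**Remark 1.** The theorem covers the output of any training algorithm. For a model that fits $S$, with $D\ge1$ and fixed confidence, it gives $R_K(w)=O(\mathcal E)$, where
$$\mathcal E=\min\Big\{1,\ \frac Dn+\frac{KD}{n^2}+H\Big\},\qquad H=\min\Big\{\frac{KD}n,\sqrt{\frac{KD}n}\Big\}\min\Big\{1,\frac{\sqrt{ND}}n\Big\}.$$
The three terms come from unusual queries, chance collisions and hubs, respectively. For $K\ge n/D$, $\mathcal E$ is the expression in the abstract.

### A matching lower bound

**Theorem 2.** *Let $(\mathcal M,\psi)$ be replicable, $1\le D\le n$ and $K\ge1$. There are a distribution of categories and a class of at most $e^D$ models with the following properties. With probability at least $1/2$ some model fits $S$, yet every model has $R_K(w)\ge c_0\mathcal E$.*

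**Remark 2.** For a gallery as large as the training set, the worst-case error of a fitting model has order $\min\{1,\sqrt N D/n\}$. For fixed $D$, it tends to zero if and only if $N<\infty$.

**Corollary 1.** *Consider classes of at most $e^D$ models, $D\ge1$, and put*
$$n^*=D+\sqrt{KD}+\min\{KD,\ (NKD^2)^{1/3}\}.$$
*If $n\ge C_{\varepsilon,\delta}\,n^*$, then with probability at least $1-\delta$ every fitting model has $R_K\le\varepsilon$. If the space is replicable and $2\le n\le n^*/3$, this guarantee fails for $\varepsilon<c_0$ and $\delta<1/2$.*

**Remark 3.** When $N\ge D$, the required sample size passes through three regimes. It grows like $K$ until $K=\sqrt{N/D}$, then like $K^{1/3}$ until $K=N^2D$, and like $K^{1/2}$ afterwards.

### Generalization bounds for noisy data

When the training error is not small, we want a bound with leading constant one. The empirical risk is unstable, because one pair may violate a whole batch. We therefore place a stable quantity between the confusion count and the violation count.

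Put $N_K=\min\{N,K\}$. In a batch $J$ of size $K+1$, draw an arc $j\to i$ whenever $j\neq i$ and $z_j$ violates $z_i$. Let $L(J)$ be the largest number of arcs that can be chosen with all in-degrees at most $1$ and all out-degrees at most $N_K+1$. Let $X(J)$ count the members confused by another member.

**Lemma 3.** *For every batch, $X(J)\le L(J)\le F(J)$.*

**Theorem 3.** *Let $1\le K<n$ and $\Lambda=D+\log(4/\delta)$. With probability at least $1-\delta$, for all $w\in\mathcal W$,*
$$R_K(w)\le R_{K,S}(w)+\sqrt{\frac{12N_K\Lambda\,R_{K,S}(w)}n}+\frac{13N_K\Lambda}n.$$
*If $\hat w$ minimizes $R_{K,S}$ and $R^*=\inf_wR_K^\psi(w)$, then*
$$\mathbb ER_K(\hat w)-R^*\le\sqrt{\frac{12N_K(D+3)R^*}n}+\frac{13N_K(D+3)}n.$$

**Theorem 4.** *Let $\mathcal M$ be a nonzero normed space with ratio margin $1\le c<2$. For all integers $K,d\ge1$ there is a class of $2^d$ models such that every algorithm $A$ with output in the class satisfies, for some distribution of categories,*
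$$\mathbb ER_K(A(S))-\inf_wR_K^\psi(w)\ge c_0\min\Big\{1,\sqrt{\frac{N_Kd}n}\Big\}.$$

**Remark 4.** At $c=1$ the left side is the ordinary excess risk. Table 1 compares the results with earlier bounds. The losses and sampling schemes differ between rows, so the table is meant to show the dependence on $K$.

| Reference | Setting | Statistical error | Informative for $K\asymp n$ |
|---|---|---|---|
| Chen et al. (2023) and a union bound | convex triplet loss | $\tilde O(K/\sqrt n)$, or $O(K/n)$ at low noise | no |
| Lei et al. (2023) | $n/K$ independent tuples | $\tilde O(\sqrt{K/n})$ | no |
| Hieu and Ledent (2026) | common pool | $\tilde O(\sqrt{KD/n})$ | no |
| Theorems 1 and 2 | fitting models, all $K$ | $\Theta(\mathcal E)$ | if $N<\infty$ |
| Theorems 3 and 4 | noisy data, $K<n$ | $\Theta(\sqrt{\min\{K,N\}D/n})$ | if $N<\infty$ |

*Table 1: Bounds with $K$ negatives and order $n$ training inputs. Model complexity is suppressed in the first two rows.*

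### Critical margins

**Theorem 5.** *Every nonzero normed space is replicable at every ratio margin. For ratio margin $c$, the following hold.*

1. *In $\mathbb R^k$, if $c<\sqrt2$ then $e^{k(2-c^2)^2/8}\le N\le3^k$. If $c=\sqrt2$ then $N=k+1$. If $c>\sqrt2$ then $N=\min\{k+1,\lceil2/(c^2-2)\rceil\}$.*
2. *In $\ell_p$, $1\le p<\infty$, let $c_p=2^{\max\{1/p,\,1-1/p\}}$. Then $N=\infty$ for $c<c_p$, and $N\le(1-(c_p/c)^p)^{-1}$ for $c>c_p$.*
3. *In every infinite-dimensional normed space, $N=\infty$ for $c<\sqrt2$.*
4. *In every metric space, $N=1$ for $c\ge2$. For $c<2$, the hyperbolic plane is replicable and has $N=\infty$.*

*For additive margin $\zeta$, the unit sphere of $\ell_2$ is replicable with $N=\infty$ when $\zeta<1/2$. It has $N\le1+4/(2\zeta-1)$ when $\zeta>1/2$.*

**Remark 5.** Take embeddings in $\mathbb R^k$, a fixed $c$ and $K=n$. Up to truncation at one, the worst-case error of a fitting model has order
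$$e^{\Theta(k)}\,\frac Dn\ \ (c<\sqrt2),\qquad \sqrt k\,\frac Dn\ \ (c=\sqrt2),\qquad \frac Dn\ \ (c>\sqrt2).$$
The exponential factor is present even for a class of two models. Among infinite-dimensional normed spaces, Hilbert space has the smallest possible critical margin. The hyperbolic plane has the largest possible one, despite having dimension two.

**Remark 6.** FaceNet uses unit-norm embeddings with $\zeta=0.2$ (Schroff et al. 2015). At that margin, no dimension-free guarantee for all fitting models improves on the union bound $KD/n$. Any fixed $\zeta>1/2$ gives $O\big(\frac Dn(1+\frac Kn)\big)$.

## Applied to Triplet Metric Learning

Let the inputs satisfy $\|x\|\le B$ in $\mathbb R^k$. As in Chen et al. (2023), take $h_w(x,x')=\langle w,(x-x')(x-x')^\top\rangle$. We require $w\succeq0$, so that $f_w(x)=w^{1/2}x$ is a Euclidean embedding. For ratio margin $c$, put
$$\Phi_{ij}=(x_i-x_j)(x_i-x_j)^\top-c^2(x_i-x_i^+)(x_i-x_i^+)^\top.$$
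Then $z_j$ violates $z_i$ exactly when $\langle w,\Phi_{ij}\rangle\le0$.

Run projected SGD on the loss $\max\{0,-\langle w,\Phi_{ij}\rangle\}$, starting from $w=0$. When the sampled triplet is violated, replace $w$ by the projection of $w+\Phi_{ij}$ onto the positive semidefinite cone. Stop when $w$ fits $S$.

Call $S$ *$s$-separable* if some $w^*\succeq0$ satisfies $\langle w^*,\Phi_{ij}\rangle\ge1$ for all $i\ne j$ and $16(1+c^2)^2B^4\|w^*\|_F^2\le s$.

**Corollary 2.** *For every $c\ge1$, SGD makes at most $s$ updates on an $s$-separable sample. If $c>\sqrt2$, then with probability at least $1-\delta$, whenever $S$ is $s$-separable, the output satisfies*
$$R_K(\hat w)\le C_c\,\frac{s\log n+\log(1/\delta)}n\Big(1+\frac Kn\Big)\qquad\text{for all }K,$$
*where $C_c$ depends only on $c$.*

**Corollary 3.** *Let $1\le c<\sqrt2$. For every $n$ there is a distribution with $B=2$ such that $S$ is $O_c(\log n)$-separable with probability at least $1/2$, while every $w\succeq0$ has $R_K(w)\ge\frac1{40}\min\{1,K/n\}$ for all $K$.*

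So when $s=O(\log n)$, SGD above the threshold handles galleries of nearly $n^2$ distractors in any dimension. Below the threshold it can fit the sample equally fast and have constant error on a gallery of size $n$.

## Conclusion

We determined, up to absolute constants, how the worst-case error of triplet learning depends on the gallery size. The embedding space and the margin enter only through a kissing number. This gives the margin a role separate from capacity control: it limits the harm done by inputs that were never observed, even when the class has only two models.

# Supplementary Material

## A. Notations

| Notation | Description |
|---|---|
| $n$, $K$ | numbers of training pairs and test distractors |
| $\psi$, $c$, $\zeta$ | margin function, ratio margin, additive margin |
| $D$, $\Lambda$ | complexity of the class, and a confidence level |
| $N$, $N_K$ | kissing number, and $\min\{N,K\}$ |
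| $R_K$, $R_K^\psi$, $R_{K,S}$ | identification error, margin risk, empirical margin risk |
| $\eta^*(\beta)$ | least adjacency probability after removing mass at most $\beta$ |
| $\mathcal E$, $H$ | the rate in Remark 1, and its hub term |

## B. Proofs of Main Results

### B.1 Auxiliary lemmas

We quote two published results. The first is a consequence of Marton's transportation inequality.

**Lemma 4** (Boucheron et al. 2013, Theorem 8.6, applied to $-g$). *Let $S$ have independent coordinates $z_i$. Suppose there are functions $c_i\ge0$ with $g(S)-g(S')\le\sum_ic_i(S)\,\mathbb I[z_i\ne z'_i]$ for all $S,S'$. If $v\ge\mathbb E\sum_ic_i(S)^2$, then*
$$\mathbb P\{g(S)\le\mathbb Eg(S)-u\}\le e^{-u^2/(2v)}\qquad\text{for all }u>0.$$

**Lemma 5** (Motzkin and Straus 1965). *Consider a finite graph with a loop at every vertex and a probability measure $P$ on its vertices. If a set $A$ contains no $m+1$ pairwise nonadjacent vertices, then two independent draws both lie in $A$ and are adjacent with probability at least $P(A)^2/m$.*

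The next lemma reduces uniform bounds to one model on a finite population.

**Lemma 6.** *Let $\mathcal K\subseteq[n^2]$, and let $\Gamma_K(w,S)$ depend on $w$ and $S$ only through the pattern of $w$ on $S$. Suppose that, for every finite population and every fixed model,*
$$\mathbb P\{\exists K\in\mathcal K:\ R_K(w)>\Gamma_K(w,S)\}\le e^{-\Lambda}.$$
*Then, for every $P$,*
$$\mathbb P\{\exists w\in\mathcal W,\ K\in\mathcal K:\ R_K(w)>\Gamma_K(w,S)+1/n\}\le4e^{D-\Lambda}.$$

**Proof.** Extend $S$ to $M=4n^5$ independent pairs. Let $\tilde R_K$ be the identification error under the uniform law on this population.

Fix $S$ in the event to be bounded, and fix a witness $(w,K)$. Let $U$ be the U-statistic of order $K+1$ that estimates $R_K(w)$ from the $M-n$ new pairs. When $K+1$ indices are drawn from $[M]$ with replacement, the probability of a repeat or of an index in $[n]$ is at most $(K+1)(K/2+n)/M\le1/(2n)$. Hence $|\tilde R_K(w)-U|\le1/(2n)$.

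Hoeffding's variance bound gives $\operatorname{Var}U\le(K+1)/(4(M-n))\le1/(8n^2)$. By Chebyshev's inequality, $U\ge R_K(w)-1/(2n)$ with probability at least $1/2$. In that case $\tilde R_K(w)>\Gamma_K(w,S)$. The probability in the statement is therefore at most
$$2\,\mathbb P\{\exists w,K:\ \tilde R_K(w)>\Gamma_K(w,S)\}.$$

By exchangeability, we may first draw the population and then sample $S$ from it without replacement. A sample with replacement has no repeats with probability at least $1/2$. Thus any event is at most twice as likely without replacement as with it. For a fixed population, the event for $w$ depends only on the pattern of $w$. A union bound over the at most $e^D$ patterns finishes the proof. $\square$

### B.2 Proof of Theorem 1

**Proof of Lemma 1.** Put $\beta=64\Lambda/n$ and $\eta^*=\eta^*(\beta)$. This number is not random, and we may assume $\eta^*>128\Lambda/n^2$. Let $\tau=\eta^*/\beta$.

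Consider symmetric functions $W$ with values in $[0,1]$ that vanish on nonadjacent members and satisfy $\mathbb E_{z'}W(z,z')\le\tau$ for every $z$. Choose one that maximizes $\omega=\mathbb EW(z,z')$. Let $B$ be the set of $z$ for which the constraint is tight.

If $z,z'\notin B$ are adjacent, then $W(z,z')=1$, since otherwise this value could be raised. So $\omega\ge\eta^*$ when $P(B)\le\beta$. When $P(B)>\beta$, we have $\omega\ge\tau P(B)\ge\eta^*$ as well.

Define
$$g(S)=\frac1{n(n-1)}\sum_{i\ne j}W(z_i,z_j),\qquad c_i(S)=\frac2{n(n-1)}\sum_{j\ne i}W(z_i,z_j).$$
Then $\mathbb Eg=\omega$ and $g(S)\le2R_{1,S}(w)$. The hypothesis of Lemma 4 holds because $W\ge0$. Expanding the square gives
$$\mathbb E\Big(\sum_{j\ne i}W(z_i,z_j)\Big)^2\le(n-1)\omega+(n-1)^2\tau\omega.$$
Consequently,
$$\mathbb E\sum_ic_i^2\le\omega\Big(\frac8{n^2}+\frac{4\tau}n\Big)\le\omega\Big(\frac{\eta^*}{16\Lambda}+\frac{\eta^*}{16\Lambda}\Big)\le\frac{\omega^2}{8\Lambda}.$$
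Lemma 4 yields $\mathbb P\{g\le\omega/2\}\le e^{-\Lambda}$. Outside this event, $\eta^*\le\omega\le2g\le4R_{1,S}(w)$. $\square$

**Proof of Lemma 2.** Let $B$ attain the minimum in $\eta^*(\beta)$. The query pair lies in $B$ with probability at most $\beta$. It lies outside $B$ and is confused by a distractor outside $B$ with probability at most $K\eta^*$.

For the remaining errors, condition on the distractors, and let $T$ of them lie in $B$. Let $A$ be the set of members outside $B$ that are confused by at least one of these $T$ distractors. If $T=0$, then $A$ is empty.

Suppose $T\ge1$ and $N<\infty$. By (H), $A$ contains at most $TN$ pairwise nonadjacent members. Since $A$ avoids $B$, Lemma 5 gives $P(A)^2\le TN\eta^*$. Since also $P(A)\le1$, in all cases
$$P(A)\le\sqrt T\,\min\{1,\sqrt{N\eta^*}\}.$$
Finally, $T$ is an integer with mean at most $K\beta$, so $\mathbb E\sqrt T\le\min\{K\beta,\sqrt{K\beta}\}$. $\square$

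**Proof of Theorem 1.** For $K>n^2$ the claim is trivial, because $K\eta_w\ge1$. For $K\le n^2$, let $\Gamma_K$ be the right side of Lemma 2 with $64\Lambda/n$ in place of $\beta$ and $128\eta_w$ in place of $\eta^*$. Lemmas 1 and 2 verify the hypothesis of Lemma 6. Its conclusion proves the theorem, since $4e^{D-\Lambda}=\delta$ and $1/n\le\Lambda/n$. $\square$

### B.3 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** It suffices to construct a distribution $P_0$ of categories in $\mathcal M$ under which the identity map has error at least $c_0\mathcal E$ and fits $S$ with probability at least $\frac23e^{-D/2}$.

Indeed, let $r=\lfloor e^D\rfloor\ge2$. Take the product of $r$ independent copies of $P_0$, and let the models be the coordinate projections. They all have the same error, and they fit independently. Since
$$\tfrac23re^{-D/2}\ge\tfrac23\,r/\sqrt{r+1}>\log2,$$
one of them fits with probability at least $1/2$.

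We give one construction for each term of $\mathcal E$ and use the one for the largest term. Centers and slots from Definition 3 serve as categories, each with its uniform law. We use two elementary bounds. First, $1-(1-x)^K\ge\frac12\min\{1,Kx\}$. Second, $j\le Q/2$ uniform draws from $Q$ objects are distinct with probability at least $e^{-j^2/Q}$. Put $\beta=D/(8n)$, so that $(1-\beta)^n\ge e^{-D/4}$.

*The term $D/n$.* Take $5n^2$ centers. With probability $1-\beta$, the category is a uniformly chosen center. With probability $\beta$, it is a special category whose inputs are uniform over all these centers.

The identity fits if the special category is absent and no center repeats. This has probability at least $0.9e^{-D/4}$. For a query from the special category, the anchor, the positive and the first distractor are independent and identically distributed. Hence $R_K\ge\beta/2$.

*The term $KD/n^2$.* Let the category be uniform over $Q=\lceil2n^2/D\rceil\ge2n$ centers. The identity fits with probability at least $e^{-D/2}$, and
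$$R_K\ge1-(1-1/Q)^K\ge\tfrac12\min\{1,KD/(3n^2)\}.$$

*The term $H$.* Let $T=\lceil KD/n\rceil$, $m=\min\{N,n^2\}$ and $Q=Tm$. If $Q<D$, then $m=N$ and $H\le\sqrt{TND}/n\le D/n$, so the first construction suffices.

Assume $Q\ge D$, and put $\alpha=\min\{1,\sqrt{QD}/(8n)\}$. Apply Definition 3 with $T+5n^2$ copies, and draw a category as follows:

- with probability $\beta$, a uniform center among the first $T$;
- with probability $(1-\beta)\alpha$, a uniform slot among the $Q$ slots of the first $T$ copies;
- otherwise, a uniform center among the last $5n^2$.

The identity fits if the first kind is absent and no category repeats. The first kind is absent with probability at least $e^{-D/4}$. Given this, Markov's inequality shows that, with probability at least $3/4$, the number of sampled slots is at most $4n\alpha\le\sqrt{QD}/2\le Q/2$. These slots are then distinct with probability at least $e^{-D/4}$. Independently, the sampled centers are distinct with probability at least $0.9$. The product of these four bounds exceeds $\frac23e^{-D/2}$.

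A query from slot $(t,i)$ equals $(a_{ti},b_{ti})$ with probability $1/4$, and is then confused by $o_t$. Therefore
$$R_K\ge\frac{(1-\beta)\alpha}4\Big(1-\Big(1-\frac\beta T\Big)^K\Big)\ge c_0\min\Big\{1,\frac{KD}n\Big\}\min\Big\{1,\frac{\sqrt{TND}}n\Big\}.$$
If $KD\le n$, the last product of minima equals $H$. If $KD>n$, it is at least $\min\{1,H\}$. $\square$

**Proof of Corollary 1.** The upper bound follows from Theorem 1 and the inequality $H\le\min\{KD/n,\sqrt{NKD^2/n^3}\}$.

If $n\le n^*/3$, then $n$ is at most one of the three summands of $n^*$. If $n\le D$, apply Theorem 2 with $n$ in place of $D$. Otherwise $KD/n^2\ge1$ or $H\ge1$, and we apply it with $D$. In each case the rate in Theorem 2 equals one. $\square$

### B.4 Proof of Theorem 3

**Proof of Lemma 3.** Each chosen arc has a different violated head, so $L(J)\le F(J)$. By the integral max-flow min-cut theorem, there is $B\subseteq J$ with
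$$L(J)=(N_K+1)|B|+|V|,$$
where $V$ is the set of members violated by another member lying in $J\setminus B$.

Let $I$ be the set of confused members outside $B\cup V$. No member of $I$ violates another, because $I\subseteq J\setminus B$ and $I\cap V=\emptyset$. Each member of $I$ is confused by a member of $B$, because confusion implies violation. By (H), and since $|J|=K+1$, each member of $B$ confuses at most $N_K$ members of $I$. Hence
$$X(J)\le|V|+|B|+|I|\le|V|+(N_K+1)|B|=L(J).\qquad\square$$

**Proof of Theorem 3.** Fix a model. Let $g(S)=\mathbb E_JL(J)/(K+1)$, where $J$ is a uniform batch. Lemma 3 gives $g(S)\le R_{K,S}(w)$ and $\mathbb Eg\ge R_K(w)$.

Choose an optimal arc set for each batch. Let $d_J(i)$ count its arcs that touch $i$, with $d_J(i)=0$ for $i\notin J$. Put $c_i(S)=\mathbb E_Jd_J(i)/(K+1)$. When some pairs are replaced, the arcs touching none of them remain a feasible choice. So the hypothesis of Lemma 4 holds.

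We have $d_J(i)\le N_K+2$ and $\mathbb P\{i\in J\}=(K+1)/n$. Thus $c_i\le3N_K/n$. Also $\sum_ic_i=2g$, and so
$$\mathbb E\sum_ic_i^2\le6N_K\,\mathbb Eg/n.$$
Put $a=12N_K\Lambda/n$. By Lemma 4, with probability at least $1-e^{-\Lambda}$ we have $\mathbb Eg\le g+\sqrt{a\,\mathbb Eg}$. This implies $\mathbb Eg\le g+\sqrt{ag}+a$, and hence
$$R_K(w)\le R_{K,S}(w)+\sqrt{aR_{K,S}(w)}+a.$$
Lemma 6 with $\mathcal K=\{K\}$ gives the first claim.

For the second, let $\Lambda'$ be the smallest nonnegative level at which the first inequality of the theorem holds for all $w$. Integrating its tail gives $\mathbb E\Lambda'\le D+\log4+1\le D+3$. Moreover, $\mathbb ER_{K,S}(\hat w)\le R^*$. Take expectations and apply the Cauchy–Schwarz inequality. $\square$

### B.5 Proofs of Theorems 5 and 4

We prove Theorem 5 first, since Theorem 4 uses its construction.

**Proof of Theorem 5.** In a normed space, write $u_i=a_i-o$. Condition (1) becomes
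$$\|u_i-u_j\|>c\max\{\|u_i\|,\|u_j\|\}\qquad(i\ne j).\tag{2}$$
For $m\ge2$ this forces $u_i\ne0$. For $m=1$ we choose $u_1\ne0$.

*Replicability.* Take centers $o_t$ far apart, and set
$$a_{ti}=o_t+u_i,\qquad b_{ti}=o_t+2u_i.\tag{3}$$
The first requirement holds with equality. For $i\ne j$, put $r=\max\{\|u_i\|,\|u_j\|\}$. Both $\|u_i-u_j\|$ and $\|2u_i-2u_j\|$ exceed $cr$, and
$$\|2u_i-u_j\|\ge2\|u_i-u_j\|-\|u_j\|>(2c-1)r\ge cr.$$
Both slots have diameter at most $r$, so the second requirement holds.

*Part 1.* By (2), all angles between the $u_i$ exceed $60^\circ$. The normalized vectors are thus more than $1$ apart, and comparing volumes gives $m\le3^k$.

For $c<\sqrt2$, take a maximal set of unit vectors whose pairwise inner products are below $\sigma=1-c^2/2$. It satisfies (2). By maximality, the caps $\{u:\langle u,u_i\rangle\ge\sigma\}$ cover the sphere. Each has measure at most $e^{-k\sigma^2/2}$, which gives the lower bound.

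For $c\ge\sqrt2$, (2) makes all pairwise inner products negative, so $m\le k+1$. For $m\ge2$ we also have
$$c^2(m-1)\sum_i\|u_i\|^2<\sum_{i\ne j}\|u_i-u_j\|^2\le2m\sum_i\|u_i\|^2,$$
so $c^2<2m/(m-1)$. Conversely, the $m$ vertices of a centered regular simplex satisfy (2) whenever these two conditions hold. Solving for $m$ gives the stated values.

*Part 2.* For $c<c_p$, use either the standard basis or the normalized rows of a large Hadamard matrix. These unit vectors have mutual distances $2^{1/p}$ and $2^{1-1/p}$, respectively.

For the upper bound, let $I,I'$ be independent and uniform on $[m]$. The operator $g\mapsto g(I)-g(I')$ has norm at most $2$, $\sqrt2$ and $2$ on $L_1$, $L_2$ and $L_\infty$, respectively. By the Riesz–Thorin theorem, its norm on $L_p$ is at most $c_p$. Summing over coordinates and using (2), we get
$$(1-1/m)\,c^p\,\mathbb E\|u_I\|^p\le\mathbb E\|u_I-u_{I'}\|^p\le c_p^p\,\mathbb E\|u_I\|^p.$$
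This rearranges to the stated bound.

*Part 3.* By Dvoretzky's theorem, the space contains $\ell_2^m$ with distortion arbitrarily close to one, for every $m$. For small enough distortion, the image of an orthonormal basis satisfies (2).

*Part 4.* The first claim follows from the triangle inequality. In the hyperbolic plane, take $m\ge2$ rays from $o$ at equal angles. Points on different rays at distances $r_1,r_2$ from $o$ have mutual distance $\rho$ with
$$\cosh\rho\ge(1-\cos(2\pi/m))\sinh r_1\sinh r_2.$$
Place $a_i$ and $b_i$ on ray $i$ at distances $r$ and $2r$. Each slot has diameter $r$, and different slots are at distance at least $2r-O_m(1)$. This exceeds $cr$ for large $r$. Distant isometric copies give replicability.

*The sphere.* For $\zeta<1/2$, let the vectors $o_t$ and $e_{ti}$ be jointly orthonormal, and set
$$a_{ti}=\tfrac{\sqrt3}2e_{ti}+\tfrac12o_t,\qquad b_{ti}=\tfrac{\sqrt3}2e_{ti}-\tfrac12o_t.$$
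Then $\|a_{ti}-o_t\|=\|a_{ti}-b_{ti}\|=1$. All sets that must be separated are at squared distance at least $3/2>1+\zeta$. This proves replicability and $N=\infty$.

For the upper bound, suppose (1) holds with $m\ge2$. Put $\sigma_i=\langle a_i,o\rangle$, and let $\bar\sigma$ be their average. Condition (1) reads $\langle a_i,a_j\rangle<\sigma_i-\zeta/2$. Hence
$$m^2\bar\sigma^2\le\Big\|\sum_ia_i\Big\|^2<m+m(m-1)(\bar\sigma-\zeta/2).$$
It follows that $(m-1)\zeta/2<1+(m-1)\bar\sigma-m\bar\sigma^2\le(m+1)^2/(4m)$. Therefore
$$\zeta-\frac12<\frac{3m+1}{2m(m-1)}\le\frac2{m-1},$$
which gives the claim. $\square$

**Proof of Theorem 4.** Use the configuration (3) with $m=N_K$ and $T=\lceil4K/m\rceil$, so that $4K\le Tm\le5K$.

The inputs are the slot points together with symbols $(r,b,t,\xi)\in[d]\times\{1,2\}\times[T]\times[0,1]$. Each symbol is a category with one input. For $w\in\{1,2\}^d$, the map $f_w$ fixes the slot points. It sends a symbol to $o_t$ if $b=w_r$, and we then call the symbol *active*. It sends every other symbol to the point with parameter $\xi$ on a fixed distant line segment.

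Put $\lambda=1/(8md)$ and $\gamma=\min\{\frac12,\frac1{4\sqrt{n\lambda}}\}$. For $v\in\{1,2\}^d$, define $P_v$ as follows. Symbols with label $(r,b)$ have total mass $\lambda(1-\gamma)$ if $b=v_r$, and $\lambda(1+\gamma)$ otherwise. Their coordinates $t$ and $\xi$ are independent and uniform. The remaining mass $1-1/(4m)$ is uniform over the slots, so each slot has mass $p\le1/(4K)$.

Since $c<2$, the center $o_t$ does not violate the pair $(b_{ti},a_{ti})$. All violations in this construction are therefore confusions, and $R_K^\psi=R_K$.

Let $q\le1/(4m)$ be the mass of the active symbols. Queries of the form $(a_{ti},b_{ti})$ have total mass at least $3/16$ and error $1-(1-p-q/T)^K$. The error of the other slot queries does not depend on $q$. Inactive symbols contribute no error, and active symbols contribute $q(1-(1-q/T)^K)$, which increases with $q$.

Thus $R_K$ is a function of $q$. Because $p+q/T\le1/(2K)$, its derivative is at least
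$$\frac3{16}\cdot\frac KT\,(1-p-q/T)^{K-1}\ge\frac{3m}{160}.$$
Under $P_v$ we have $q(w)-q(v)=2\lambda\gamma\,d_H(w,v)$, where $d_H$ is the Hamming distance.

If $v$ and $v'$ differ in one coordinate, then
$$\mathrm{KL}(P_v^n\,\|\,P_{v'}^n)=2n\lambda\gamma\log\frac{1+\gamma}{1-\gamma}\le6n\lambda\gamma^2\le\frac38.$$
By Pinsker's inequality, the total variation distance is below $1/2$. So for uniform $v$, any algorithm gets each coordinate wrong with probability at least $1/4$. For some $v$, the expected excess risk is therefore at least
$$\frac{3m}{160}\cdot2\lambda\gamma\cdot\frac d4=\frac{3\gamma}{2560}.$$
Finally, $\gamma\ge\frac12\min\{1,\sqrt{md/n}\}$. $\square$

### B.6 Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** We combine the perceptron argument with sample compression (Littlestone and Warmuth 1986).

Put $G=4(1+c^2)B^2$, so that $\|\Phi_{ij}\|_F\le G$. Projection onto the positive semidefinite cone does not increase the norm and does not decrease the inner product with $w^*$. After $u$ updates we therefore have $\|w\|_F^2\le uG^2$ and $\langle w,w^*\rangle\ge u$. Hence $u\le G^2\|w^*\|_F^2\le s$. Also $u\ge1$, since $w=0$ violates every triplet.

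If $u>n/4$, the bound is trivial. For $1\le u\le n/4$, fix one of the at most $n^{2u}$ sequences of $u$ index pairs. The matrix obtained by applying these updates depends on at most $2u$ training pairs. It is independent of the others, of which there are at least $n/2$.

Apply Theorem 1 to this single model and those remaining pairs, with $D=0$ and failure probability $\delta(2n^2)^{-u}$. Summed over all sequences and all $u$, the failure probabilities total at most $\delta$. The output of SGD is one of these matrices and fits the remaining pairs. With $\Lambda=u\log(2n^2)+\log(4/\delta)$, we obtain
$$R_K(\hat w)\le C\,\frac\Lambda n\Big(1+\sqrt{\frac{NK}n}+\frac Kn\Big).$$
Theorem 5 gives $N\le\lceil2/(c^2-2)\rceil$, and the claim follows. $\square$

**Proof of Corollary 3.** Fix $c'\in(c,\sqrt2)$. The proof of Theorem 5 gives $2n^2$ unit vectors $u_i$ at mutual distances greater than $c'$, in dimension $k=O_c(\log n)$. Give the category $\{0\}$ mass $1/(4n)$, and spread the rest uniformly over the categories $\{u_i,2u_i\}$.

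With probability at least $1/2$, the sample avoids $\{0\}$ and repeats no category. Distances within a sampled category are then at most $1$, and distances between sampled categories exceed $c'$. The matrix $w^*=I/(c'^2-c^2)$ shows that $S$ is $O_c(\log n)$-separable.

For every $w\succeq0$ we have $h_w(u_i,0)=h_w(u_i,2u_i)$. So the input $0$ confuses every pair $(u_i,2u_i)$, and
$$R_K(w)\ge\frac14\Big(1-\frac1{4n}\Big)\Big(1-\Big(1-\frac1{4n}\Big)^K\Big)\ge\frac1{40}\min\Big\{1,\frac Kn\Big\}.\qquad\square$$

## C. Discussion

**Scope of the sharpness claims.** The lower bounds are worst-case over classes of a given size and over distributions. They do not assert that a particular data set contains hubs. For infinite VC classes, our estimate of $D$ contains a factor $\log n$ that we have not shown to be necessary. Theorem 2 establishes sharpness only at zero training error, and Theorem 4 concerns algorithms that return a member of the class.

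**Noisy data with very large galleries.** For $K\ge n$ and nonzero training error, Theorem 1 applies, but it charges $K$ times the fraction of violated triplets. We have not determined the best bound in that regime.

**Data-dependent geometry.** The upper bounds use only property (H), so $N$ may be replaced by the kissing number of any subset of $\mathcal M$ that contains the ranges of the models. A version that can be estimated from the sample would show how far a trained embedding is from the worst case.
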